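# The Cost of Mixing All Probabilistic Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction against all probabilistic transducers with $S$ hidden states and $d$ parameters, on arbitrary sequences of length $n$. The cost is governed by the number $m$ of outputs that are predicted jointly, and hardly at all by the number of inputs. We give an algorithm that spends time $m^d\,\mathrm{polylog}(n)$ per symbol and loses at most $\frac k2\log n+O(\log\log n)$ more than any transducer with $k$ free parameters. No mixing or rank assumption is needed. Conversely, we show that a transducer conditioned on $m$ outputs can compute with the digits of its own parameters without revealing them. Hence memory $m^{\Omega(1)}$ is necessary, and so is time $m^{\Omega(d)}$ if exponentially secure pseudorandom generators of logarithmic depth exist. Under that assumption, exhaustive search is optimal for input-output HMMs up to a constant factor in the exponent.

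## 1 Introduction

Many problems in speech and language call for learning a probabilistic mapping from input sequences to output sequences. Singer [24], building on context tree weighting [25], showed that a mixture of all suffix tree transducers can be maintained online and predicts almost as well as the best of them on every sequence. Suffix trees were a tractable substitute for models with a *hidden state*, such as probabilistic automata [21] and input-output HMMs [5].

For hidden-state models with $d$ parameters, the known assumption-free methods enumerate parameter grids or tables of counts, and the degree of their running time grows with $d$ [1, 13]. Spectral methods need well-specified data and rank conditions [3]. Spectral filtering [14] avoids these, but treats the powers of a single matrix. The known hardness results [13, 18, 20, 23] let the number of states or the alphabet grow, so they do not say whether a model of fixed size can be tracked in nearly linear time.

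In this paper we show that the answer depends on what the hidden state is conditioned on. When it is conditioned on the inputs alone, however many, polylogarithmic time per symbol suffices for the optimal leading term of the regret (Thm. 1). A single algorithm with total time $n^{1+o(1)}$ then competes with all transducers of all sizes. When the state is conditioned on the outputs as well, the degree of the running time must grow linearly with $d$ (Thm. 2). The time lower bounds rest on cryptographic assumptions. The algorithm and the memory lower bound are unconditional. The constants of the algorithm grow very quickly with $S$, and we do not propose it as a practical method.

The algorithm relies on a Fourier bound of Chattopadhyay, Hatami, Reingold and Tal [8], which extends the coin theorem of Brody and Verbin [7]. It also uses polynomials as approximate sufficient statistics, as in [16], and a trade between regret and variance, as in [15]. The lower bound hides a message among decoys, an idea from anonymous communication [17].

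## 2 Mixture of Hidden-State Transducers

Let $\Sigma_{in}$ and $\Sigma_{out}$ be finite alphabets. A *transducer* $\theta$ with $S$ states consists of an initial distribution $\pi$, a stochastic matrix $M_x$ for each $x\in\Sigma_{in}$, and an output distribution $\gamma_s$ for each state $s$. On reading $x_t$ it moves according to $M_{x_t}$ and then emits $y_t$ from the new state. We call $\pi$, the rows of the matrices, and the $\gamma_s$ the *rows* of $\theta$. The number of parameters is
$$d=(|\Sigma_{in}|S+1)(S-1)+S(|\Sigma_{out}|-1).$$
The number of *free* parameters, $k(\theta)\le d$, is the sum of $|\mathrm{supp}(v)|-1$ over the distinct rows $v$.

The learner reads $x_1,\dots,x_n$. At some positions, possibly all, it announces a distribution $\hat p_t$, observes $y_t$, and loses $-\log\hat p_t(y_t)$. Its total loss is $Loss_n^{mix}$. These positions are divided into consecutive *groups* of size at most $m\le n$, and the learner is told when a group begins. For a group $G=\{t_1<\dots<t_j\}$ let $B_1=\pi M_{x_1}\cdots M_{x_{t_1}}$ and $B_i=M_{x_{t_{i-1}+1}}\cdots M_{x_{t_i}}$. The probability of the outputs in $G$ is
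$$P_\theta(y_G|x)=\sum_{s_1,\dots,s_j}B_1(s_1)\gamma_{s_1}(y_{t_1})\prod_{i=2}^jB_i(s_{i-1},s_i)\gamma_{s_i}(y_{t_i}).\tag{1}$$
We set $Loss_n(\theta)=-\sum_G\log P_\theta(y_G|x)$. The *regret* is $Loss_n^{mix}-\min_\theta Loss_n(\theta)$.

For example, when $m=1$ the transducer predicts $P_\theta(y_t|x_1,\dots,x_t)$. With a single group, $Loss_n(\theta)$ is the negative log-likelihood of an input-output HMM. A finite suffix tree transducer has deterministic transitions, so its loss does not depend on the grouping.

Throughout, logarithms are natural and $n$ is sufficiently large. Implied constants, including the exponent in $\mathrm{polylog}$, may depend on $S$ and the alphabets. Put $\rho=(\log n)^{-S-2}$.

We first show that long products of stochastic matrices are stable. A read-once branching program of width $w$ on $z\in\{\pm1\}^N$ is an entry of a product $F_1(z_1)\cdots F_N(z_N)$ of $w\times w$ stochastic zero-one matrices. We use the following theorem of [8], also stated in [10, Thm. 3.2]: *the absolute values of the degree-$j$ Fourier coefficients of such a program sum to at most $(C_w\log N)^{wj}$.*

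**Lemma 2.1** *Let $p\ge n^{-3}$ be an entry of a product of at most $n+2$ stochastic $S\times S$ matrices $M_t$. Let $M_t'$ be complex matrices with row sums $1$ and $|M_t'-M_t|\le3\rho M_t$ entrywise. Then the corresponding entry $p'$ of their product satisfies $|p'-p|\le p/10$.*

*Proof.* We first bound the additive error, for any entry of a product of $N\le n^5$ matrices of size $w\le S+1$. Write $M'_t=M_t+3\rho(E_t^0+iE_t^1)$, where $E_t^0,E_t^1$ are real, have zero row sums, and are bounded in absolute value by $M_t$. Then $M_t'$ is the average of $M_t+6\rho E_t^0$ and $M_t+6i\rho E_t^1$. Hence $p'$ is an average of values $g(z)$ with all $|z_t|=6\rho$, where $g$ is the given entry of $\prod_t(M_t+z_tE_t)$ and $E_t\in\{E_t^0,E_t^1\}$.

The matrices $M_t\pm E_t$ are stochastic, so they are convex combinations of stochastic zero-one matrices. Thus on $\{\pm1\}^N$ the function $g$ is a convex combination of width-$w$ programs. Since $g$ is multilinear and $g(0)=p$,
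$$|p'-p|\le\sum_{j\ge1}(6\rho)^j(5C_w\log n)^{wj}=O(1/\log n).\tag{2}$$
This proves the lemma when $p\ge1/4$.

Otherwise let $h=\lfloor1/(2p)\rfloor\ge1/(4p)$, and suppose that $p$ is the entry $(s,s')$. Add an absorbing state. Follow the product by a step that sends $s'$ to the absorbing state and all other original states to $s$, and repeat the whole $h$ times. The entry $(s,s)$ of the result is $(1-p)^h\ge1/2$, and its perturbed value is $(1-p')^h$.

By Equ. (2), $\zeta=(1-p')/(1-p)$ satisfies $|\zeta^h-1|=O(1/\log n)$. This holds all along the segment from $(M_t)$ to $(M_t')$, so by continuity $\zeta$ is the principal $h$-th root of $\zeta^h$. Therefore $|p'-p|\le|\zeta-1|=O(p/\log n)$. ∎

A *design* specifies the support of every row and which rows are tied to be equal. There are $O(1)$ designs, and each $\theta$ belongs to one of dimension $k=k(\theta)$. We parametrize a design by $u\in\mathbb R^k$, writing each class of tied rows as $e^{u_j}/\sum_ie^{u_i}$ on its support, with one coordinate fixed to zero.

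We *smooth* Equ. (1) by mixing each $\gamma_s$ and each row of each $B_i$ with the uniform distribution, which gets weight $n^{-2}$. Let $p_t(y|u)$ be the resulting probability of $y$ at position $t$ given the earlier outputs of the group. Let $L_t(u)$ be the cumulative loss of these predictions. Put $r=\rho/(4m)$ and $U=\lceil4\log n\rceil$.

**Lemma 2.2** *For every design and every sequence:*

*(a) For real $u$, the function $z\mapsto\log p_t(y|u+z)$ is holomorphic on $\|z\|_\infty\le r$, and differs from its value at $0$ by at most $\|z\|_\infty/(8r)$.*

*(b) The cube $[-U,U]^k$ contains a Euclidean ball of radius $\rho/\sqrt{2n}$ on which $L_n(u)\le Loss_n(\theta)+4$ for all $\theta$ of the design.*

*Proof.* A complex shift with $\|z\|_\infty\le\rho$ preserves row sums and changes each entry of a row by a relative amount at most $3\rho$. Each factor $f$ in the smoothed Equ. (1) is either an output probability or an entry covered by Lemma 2.1. Thus $|f(u+z)/f(u)-1|\le1/10$, and $\log f$ changes by at most $1/9$. By the Schwarz lemma it changes by at most $\|z\|_\infty/(9\rho)$.

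(a) Each term of the sum has at most $2m$ factors. For $\|z\|_\infty\le r$ it is therefore multiplied by a number within $e^{1/18}-1$ of $1$. The terms are positive at $z=0$, so the same is true of the sum, whose logarithm changes by at most $1/16$. A prediction is a ratio of two such sums. The Schwarz lemma now gives (a).

(b) By Cauchy's estimate, the second derivative of $\log f$ in any real unit direction is at most $\rho^{-2}$ in absolute value. Since $(\log\sum_ie^{g_i})''\ge\min_ig_i''$, all second directional derivatives of $L_n$ are at most $H=2n/\rho^2$.

Let $L^*$ be the minimum of the smoothed loss over the closure of the design. Smoothing multiplies each factor by at least $1-n^{-2}$, so $L^*\le Loss_n(\theta)+1$. Mix every row of a minimizer with the uniform distribution on the support prescribed by the design, with weight $n^{-3}$. The probability of a group is a polynomial of degree at most $2n+1$ in the entries, with nonnegative coefficients, so the total loss grows by $O(1/n)$. This yields $u^*\in[-U+1,U-1]^k$ with $L_n(u^*)\le L^*+1$.

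A gradient step of size $1/H$ from $u^*$ lowers $L_n$ by at least $\|\nabla L_n(u^*)\|^2/(2H)$. Hence $\|\nabla L_n(u^*)\|\le\sqrt{2H}$. Within distance $H^{-1/2}$ of $u^*$ we get $L_n\le L^*+1+\sqrt2+\frac12\le L^*+3$. ∎

## 3 An Online Learning Algorithm

The algorithm runs a small fixed pool of transducers and recovers all the others by interpolation. Fix a design. Divide $[-U,U]^k$ into cubes whose side is the largest power of $1/2$ not exceeding $2^{-k-2}r$. In each cube place a grid of $(D+1)^k$ equally spaced points, where $D=\lceil(k+6)\log_2n\rceil$. These $m^k\,\mathrm{polylog}(n)$ points form the *pool*. For each of them we update the state distribution given the inputs, the forward vector of the current group, and the cumulative loss.

**Lemma 3.1** *On each cube, $\log p_t(y|u)$ is within $4^{-D}$ of its Lagrange interpolant on the pool.*

*Proof.* Expand the function at a corner of the cube. By Lemma 2.2(a) and Cauchy's estimate, its homogeneous part of degree $j\ge1$ is at most $2^{-(k+2)j}$ on the cube. The remainder after degree $D$ is at most $\frac12 2^{-(k+2)D}$. Interpolation reproduces the Taylor polynomial. It multiplies the supremum of the remainder by at most $2^{kD}$, because the Lebesgue constant of $D+1$ equally spaced nodes is at most $2^D$. ∎

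Interpolation is linear, so the pool also determines $L_t$ on the whole cube to within $n4^{-D}$. To form a mixture we sample, and we pay for the sampling error by slightly lowering the learning rate.

Let $\beta=1-1/\log n$ and $N=\lceil16\log n\rceil$. Give each cube $C$ a fine grid $\Gamma_C$ with $n^2$ points along each axis, and let $w_t(u)\propto e^{-\beta L_{t-1}(u)}$ be a distribution on $\Gamma_C$. The cube draws $N$ fresh independent points $u_i$ from $w_t$ and predicts
$$\bar p_t(y)=\frac1N\sum_{i=1}^Np_t(y|u_i).\tag{3}$$
The final prediction is the ordinary Bayes mixture of the cubes' predictions. Its prior is uniform over the designs and, within a design, over the cubes.

**Lemma 3.2** *Let $g_t=\big(\mathbb E_{u\sim w_t}\,p_t(y_t|u)^\beta\big)^{1/\beta}$. Then $\mathbb E[g_t/\bar p_t(y_t)]\le1$.*

*Proof.* Let $X$ be $p_t(y_t|u)$ divided by its mean under $w_t$, and let $V$ be the variance of $X$. By Lemma 2.2(a), $X\in[1/2,2]$. On this interval
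$$z^\beta\le1+\beta(z-1)-\tfrac18\beta(1-\beta)(z-1)^2,\qquad 1/z\le1-(z-1)+2(z-1)^2.$$
Thus $(\mathbb EX^\beta)^{1/\beta}\le e^{-(1-\beta)V/8}$, and the average $\bar X$ of $N$ copies satisfies $\mathbb E[1/\bar X]\le1+2V/N$. The product of these two bounds is at most $1$. ∎

**Theorem 1** *The algorithm can be implemented in time $m^d\,\mathrm{polylog}(n)$ per symbol, with the same bound on memory. For every sequence and every $\eta\in[n^{-2},1]$, with probability at least $1-\eta$, all $S$-state transducers $\theta$ satisfy*
$$Loss_n^{mix}\le Loss_n(\theta)+\frac{k(\theta)}2\log n+O(\log\log n)+\log\frac1\eta .$$
*The same bound without the last term holds in expectation.*

*Proof.* Assume first that Equ. (3) is carried out exactly. Fix a design. In each of its cubes the product of the $g_t$ telescopes:
$$A_C=\prod_tg_t=\Big(\operatorname*{avg}_{u\in\Gamma_C}e^{-\beta L_n(u)}\Big)^{1/\beta}.$$
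Let $Y_C=A_C/\prod_t\bar p_t(y_t)$ and $Y=\sum_CA_CY_C/\sum_CA_C$. The $A_C$ are not random, so Lemma 3.2 and independence give $\mathbb EY\le1$. By the Cauchy–Schwarz and Jensen inequalities,
$$\operatorname*{avg}_C\frac{A_C}{Y_C}\ \ge\ \frac1Y\operatorname*{avg}_CA_C\ \ge\ \frac1Y\Big(\operatorname*{avg}_C\operatorname*{avg}_{u\in\Gamma_C}e^{-\beta L_n(u)}\Big)^{1/\beta}\ \ge\ \frac{\phi^{1/\beta}}Y\,e^{-Loss_n(\theta)-4}.$$
Here $\theta$ is any transducer of the design, and $\phi=\Omega\big((\rho/(U\sqrt n))^k\big)$ is the fraction of fine grid points in the ball of Lemma 2.2(b). We have $-\beta^{-1}\log\phi\le\frac k2\log n+O(\log\log n)$. The Bayes mixture gives the sequence at least a constant times the left-hand side. By Markov's inequality, with probability $1-\eta/2$ we have $Y=O(1/\eta)$ for all designs at once. This is the stated bound.

We turn to the implementation. The forward recursions only add and multiply nonnegative numbers. Floating point arithmetic with $O(\log n)$ bits therefore gives the pool's predictions and losses to any inverse polynomial accuracy. Interpolation amplifies rounding errors by at most $2^{kD}=n^{O(1)}$. By Lemma 3.1 we obtain, in each cube, polynomials of size $\mathrm{polylog}(n)$ that are within $n^{-2k-10}$ of $L_{t-1}$ and of each $\log p_t(y|\cdot)$.

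By Lemma 2.2(a), $L_{t-1}$ changes by $O(1/n)$ across a cell of the fine grid. Lemma 4.1 below then samples from $w_t$ to within $n^{-k-6}$ in total variation, in time $\mathrm{polylog}(n)$. A design uses at most $n^{k+2}$ samples, so all samples can be coupled to exact ones except with probability $O(n^{-4})\le\eta/2$. Using the interpolated predictions, normalized, changes the loss by $o(1)$.

Finally, every prediction is at least $n^{-3}$, so the loss never exceeds $3n\log n$. Integrating the tail bound gives the bound in expectation. ∎

The coefficient $k/2$ cannot be lowered even for one state [19]. For $m=1$ the pool can also be allowed to grow, so that it covers transducers of every size.

**Corollary 3.3** *For $m=1$ there is an algorithm, given neither $S$ nor $n$, that processes $n$ symbols in total time $n^{1+o(1)}$. For every transducer $\theta$, its expected loss is at most $Loss_n(\theta)+\frac{k(\theta)}2\log n+O(\sqrt{\log n})$, with a constant depending on the number of states of $\theta$.*

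*Proof.* For $S\le i$ let $\mathcal A_{i,S}$ be the algorithm of Thm. 1 for $S$ states and length $2^i$. It is launched after position $t_i=\lfloor2^{\sqrt i}\rfloor$, when it reads the stored inputs and ignores their outputs. It is stopped after position $2^i$, or as soon as it spends more than $2^{i^{1/4}}$ steps on one symbol. Take a Bayes mixture of these algorithms with prior proportional to $(iS)^{-2}$, in which an inactive algorithm is deemed to copy the mixture [11].

By time $n$ only indices $i\le\log_2^2(n+1)$ have been launched. The total time is therefore $n2^{O(\sqrt{\log n})}$. For fixed $S$ and large $i$ the step limit is never reached. Let $\mathcal R(n)$ be the expected excess loss over $\theta$ and take $i=\lceil\log_2n\rceil$. Comparison with $\mathcal A_{i,S}$ gives
$$\mathcal R(n)\le\mathcal R(t_i)+\tfrac{k(\theta)}2\log n+O(\log\log n).$$
Since $\log t_i=O(\sqrt{\log n})$, iterating proves the claim. ∎

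## 4 Parameter Sampling

It remains to sample from a posterior that may have many narrow modes. We use cylindrical algebraic decomposition [9]. For a fixed number of real variables, it decides first-order formulas and eliminates quantifiers in polynomial time. It also splits space, in polynomial time, into explicitly described cells on which given polynomials have constant signs. Each cell meets each line parallel to the last axis in an interval, a point, or not at all. Polynomials are written densely, with rational coefficients in binary.

**Lemma 4.1** *Fix $k$. Let $g$ be a polynomial on $[0,1]^k$ with $|g(u)-g(u')|\le1$ whenever $\|u-u'\|_\infty\le1/R$. The distribution proportional to $2^{-g}$ on $\{0,1/R,\dots,1-1/R\}^k$ can be sampled to within $\epsilon$ in total variation, in time polynomial in the size of $g$, $\log R$ and $\log(1/\epsilon)$.*

*Proof.* Using binary search, subtract an integer from $g$ so that its minimum on the cube lies in $[0,1)$. Some grid point then has $2^{-g}\ge1/4$. Let $b=\lceil\log_2(8R^k/\epsilon)\rceil$. Replacing $2^{-g}$ by $w=\max(2^{-g},2^{-b})$ changes the distribution by at most $\epsilon/2$. Define the marginals
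$$Z_j(u_1,\dots,u_j)=\int w\,du_{j+1}\cdots du_k\ \in[2^{-b},1].$$
Write $\asymp$ for equality up to factors depending only on $k$. We construct step functions $f_j\asymp Z_j$, each a weighted sum of indicators of quantifier-free formulas. Start with
$$f_k=2^{-b}+\sum_{i=1}^b2^{-i}\,\mathbf 1[g\le i],$$
which lies between $w$ and $2w$.

Given $f_j$, decompose $[0,1]^j$ into cells $E$ on which it is constant. Let $\lambda_E(u_1,\dots,u_{j-1})$ be the length of the fiber of $E$. The condition $\lambda_E>2^{-i}$ says that two points of the fiber are more than $2^{-i}$ apart, so quantifier elimination applies to it. Put
$$f_{j-1}=\sum_Ef_j(E)\sum_{i=1}^{b'}2^{-i}\,\mathbf 1[\lambda_E>2^{-i}].$$
The inner sum lies between $\lambda_E/2-2^{-b'}$ and $2\lambda_E$. Taking $b'=b+\log_2(\text{number of cells})+O(1)$ gives $f_{j-1}\asymp Z_{j-1}$. There are $k$ such rounds, each taking polynomial time.

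Now draw $u_1,\dots,u_k$ in turn, choosing the grid value $u_j$ with probability proportional to $f_j(u_1,\dots,u_j)$. As a function of $u_j$ this has polynomially many pieces, and root isolation counts the grid points in each. Since $w$ changes by a factor of at most $2$ over distance $1/R$, the normalizing sum is $\asymp RZ_{j-1}$. The probability $\nu(u)$ of the resulting point is thus a computable rational number with
$$\nu(u)\asymp\prod_j\frac{Z_j}{RZ_{j-1}}\asymp\frac{w(u)}{R^kf_0}.$$
Accept $u$ with probability $c_kw(u)/(R^kf_0\nu(u))$, for a small enough constant $c_k$. An accepted point has law proportional to $w$, and each trial succeeds with probability $\Omega(1)$. So $O(\log(1/\epsilon))$ trials, carried out with polynomial precision, suffice. ∎

## 5 Lower Bounds and Applications

In this section we show that the dependence on $m$ cannot be removed. A transducer can toss a coin whose bias is one of its parameters, but it cannot count, so it cannot find the digits of that bias. It could emit the tosses and let the input report the digits back, but then the learner would see them too. We therefore let it emit its tosses in one secretly chosen slot among many decoys.

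Let $\Sigma_{out}=\{0,1\}\subseteq\Sigma_{in}$ and $S\ge2000$, and let $m$ be sufficiently large. Put $s=\lfloor S/1000\rfloor$ and $K=|\Sigma_{in}|(s-1)^2$, so that $K\ge10^{-7}d$. Let $q$ be the largest power of two with $q^{16}\le m$.

A *key* is a vector $v\in\{0,\dots,q-1\}^K$, indexed by triples $(x,i,i')$ with $x\in\Sigma_{in}$ and $1\le i,i'<s$. A *program* $\Pi$ is a list of at most $q$ instructions acting on a register in $\{1,\dots,5\}$, initially $1$. An instruction names a coordinate of the key and lists maps $\tau_0,\dots,\tau_{q-1}$ of the register. It applies the map selected by that coordinate. We set $\Pi(v)=1$ if the final register differs from $1$, and $\Pi(v)=0$ otherwise. By Barrington's theorem [4], a formula of fan-in two and depth $h$ in the bits of $v$ can be efficiently converted to $4^h$ such instructions.

We now define a transducer $\theta_v$. Its *configuration* consists of the register, a mode (*wait*, *probe* or *done*), a bit, and an index in $\{1,\dots,s\}$. It has five operations:

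- Three fixed maps generate all maps of the configuration set to itself (a transposition, a cycle and a merge). Any deterministic update thus takes $O(1)$ operations.
- *Draw*$(x)$ moves the index from $i$ to $i'$ with probability $v_{x,i,i'}/(qs)$ for $i,i'<s$, and otherwise to $s$. From $s$ it moves to $1$ or $2$ with equal probability, which provides a fair coin.
- *Emit* outputs the bit at the last symbol of the operation. At every other position the output is $0$.

An operation is encoded by five input symbols: a $1$, a three-bit code, and an argument $x$, which is $0$ unless the operation is a draw. A $0$ between operations does nothing. Decoding takes 16 control states and one output flag, so $960s\le S$ states suffice.

For a binary fraction $p=0.p_1\dots p_b$, the routine *coin*$(p)$ sets the bit to $1$ with probability $p$. It clears the bit and then, for $j=b,\dots,1$, overwrites it with $p_j$ if a fair coin shows heads.

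Given $\Pi$, we generate a random input-output sequence, called an *episode*, without using the key. Its inputs first set the register to $1$. For each instruction, with coordinate $(x,i,i')$, they set the mode to *wait* and then describe $q^{11}$ *slots*. With $\ell=q^3$, a slot consists of the following steps.

1. Run *coin*$(q^{-10})$. If the mode is *wait* and the bit is $1$, change the mode to *probe*.
2. For $t=1,\dots,\ell$ do the following. Let $h$ be the number of ones output so far in the slot, and let $p$ be Laplace's estimate $(h+1)/(t+1)$ rounded to a multiple of $q^{-10}$. Run *coin*$(p)$, set the index to $i$, and perform *draw*$(x)$. If the mode is *probe*, overwrite the bit with the indicator that the index is $i'$. Then *emit*. The episode's output at this position is drawn to be $1$ with probability $p$.
3. With $h$ the final count, let $\hat v$ be the element of $\{0,\dots,q-1\}$ nearest to $qsh/\ell$. If the mode is *probe*, apply $\tau_{\hat v}$ to the register and change the mode to *done*.

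The numbers $p$ and $\hat v$ are computed from the episode's outputs and written into its inputs. The transducer never computes them. At the end, the inputs set the bit to the indicator that the register is not $1$, and *emit*. This last output is the *label*, and it is supplied separately.

The length is $O(q^{15}\log q)\le m$, and we pad the beginning to make it exactly $m$. Let $Q_t$ be the distribution from which output $t<m$ was drawn.

**Lemma 5.1** *Fix $v$ and $\Pi$, and let the label be $\Pi(v)$. With probability at least $1-e^{-q/9}$ over the episode, $\theta_v$, started between operations in any configuration, gives the outputs probability at least $(1-2q^{-1/2})\prod_{t<m}Q_t(y_t)$.*

*Proof.* Consider one instruction, and let $v_*$ be the key coordinate it names. Let $o_j\in\{0,1\}^\ell$ be the string output in slot $j$. These strings are independent, with a common law $Q$. Let $P$ be the law of $\ell$ tosses of bias $v_*/(qs)$.

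Laplace's rule gives a string $o$ with $h$ ones probability $1/\big((\ell+1)\binom\ell h\big)\ge P(o)/(\ell+1)$. Rounding multiplies this by at least $1-\ell(\ell+1)q^{-10}\ge1/2$. Hence
$$Y_j=\frac{P(o_j)}{Q(o_j)}\,\mathbf 1[\hat v(o_j)=v_*]\in[0,4q^3],\qquad\mathbb EY_j=P(\hat v=v_*)\ge1-2e^{-q/(2s^2)},$$
where the last step is Hoeffding's inequality.

Now fix the episode. The transducer probes slot $j$ with probability $\omega_j=q^{-10}(1-q^{-10})^{j-1}$. It then produces $o_j$ with probability $P(o_j)$, and each other $o_{j'}$ with probability $Q(o_{j'})$. If $\hat v(o_j)=v_*$, it updates the register correctly. So the probability that it produces the given outputs and executes the instruction correctly is at least $X\prod_jQ(o_j)$, where $X=\sum_j\omega_jY_j$.

We have $\sum_j\omega_j\ge1-e^{-q}$ and $\sum_j\omega_j^2\le q^{-10}$. Thus $\mathbb EX\ge1-q^{-3/2}$, and by Hoeffding's inequality
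$$\Pr\big[X<1-2q^{-3/2}\big]\le\exp\Big(-\frac{2q^{-3}}{16q^6q^{-10}}\Big)=e^{-q/8}.$$
Take a union bound and multiply over the at most $q$ instructions. A run that executes all of them correctly emits $\Pi(v)$. ∎

A learner with small regret can therefore tell computed labels from random ones. We say that an algorithm *has regret $\mathcal R$* if on every sequence its regret is at most $\mathcal R$ with probability at least $2/3$.

Concatenate $T$ episodes for programs $\Pi_1,\dots,\Pi_T$, where $30\le T\le n/m$, and pad with zeros to length $n$. We may take either consecutive groups of $m$ positions or one group for the whole sequence. Put $Q_t=1/2$ at the labels and define
$$W=\prod_{t\le Tm}\hat p_t(y_t)/Q_t(y_t).$$

**Lemma 5.2** *Suppose the learner has regret $T/2$. If the labels are independent fair bits, then $W\le10$ with probability at least $9/10$. If they are $\Pi_1(v),\dots,\Pi_T(v)$, then $W\ge13$ with probability at least $2/3-Te^{-q/9}$.*

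*Proof.* With fair labels, $Q_t$ is the true conditional law of $y_t$, so $\mathbb EW\le1$ and Markov's inequality applies. With computed labels, Lemma 5.1 shows that $e^{-Loss_n(\theta_v)}\ge1.8^T\prod_{t\le Tm}Q_t(y_t)$ under either grouping, except with probability $Te^{-q/9}$. The regret bound then gives $W\ge(1.8\,e^{-1/2})^T\ge13$. ∎

When $Te^{-q/9}=o(1)$, knowing $\log W$ to within $0.1$ thus distinguishes the two cases with advantage at least $1/2$.

A *generator* is, for each $\kappa$, a public and possibly random list of formulas of fan-in two and depth $O(\log\kappa)$ in $\kappa$ key bits. It is *exponentially secure* if, for some $\delta>0$ and all large $\kappa$, no circuit of size $2^{\delta\kappa}$ distinguishes their values on a uniform key from fair bits with advantage $2^{-\delta\kappa}$. We use two assumptions.

**(A)** There is an exponentially secure generator with $2\kappa$ formulas.

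**(B)** There is an exponentially secure generator with at least $2^{\delta\kappa}$ formulas.

Generators as in (A) are obtained in [2] from exponentially hard, almost regular, local one-way functions. Assumption (B) follows from a weak pseudorandom function in $NC^1$ whose security is exponential in its key length; see [6] for candidates.

**Theorem 2** *Fix $S\ge2000$ and let $m$ be sufficiently large. Consider an online algorithm for sequences of length $n$ in which every output is supplied, either in groups of size at most $m$ or in a single group.*

*(a) If $n\ge m^2$ and it has regret $m^{1/100}$, then it stores at least $m^{1/100}$ bits.*

*(b) Under (A), if $n\ge m^2$ and it has regret $(\log m)^{O(1)}$, then its total time is at least $m^{cd}$.*

*(c) Under (B), if $n\ge30m$ and it has regret $n/(3m)$, then its total time is at least $m^{cd}$.*

*The constant $c>0$ depends only on the $\delta$ of the assumption.*

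*Proof.* (a) The argument is of the hide-and-seek type [22]. Let $T=\lceil q^{1/4}\rceil$, so that $T/2\ge m^{1/100}$. Let $v_*$ be one coordinate of a uniform key. Let $\Pi_e(v)=Z_e(v_*)$ for independent uniform tables $Z_e\in\{0,1\}^q$. Each $\Pi_e$ takes one instruction.

Suppose the learner stores $b$ bits. The test of Lemma 5.2 can be run with $b'=b+O(\log m)$ bits by keeping a rounded running value of $\log W$. It gives up if this value falls below $-m^3$, from which it cannot recover.

Compare two experiments in which the labels before episode $e$ are fair, those after it are computed, and label $e$ is fair in one and computed in the other. Let $\mu$ be the memory of the test just before the last position of episode $e$. The pair $(\mu,Z_e)$ is independent of $v_*$. Since the entries of $Z_e$ are independent, $\sum_jI(Z_e(j);\mu)\le b'$. By Pinsker's inequality, the laws of $(v_*,\mu,\text{label }e)$ in the two experiments are within $\sqrt{b'/q}$ in total variation.

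The rest of the run depends only on this triple and on fresh randomness. Summing over $e$ gives $T\sqrt{b'/q}\ge1/2$. Hence $b'\ge\sqrt q/5$, which proves (a).

(c) A key has $\kappa=K\log_2q$ bits, so $2^{\delta\kappa}=q^{\delta K}\ge m^{\delta K/17}$. The total time $\mathcal T$ is at least $n$, so we may assume $n\le2^{\delta\kappa}$. Let $T=\lfloor n/m\rfloor$. Then $n/(3m)\le T/2$ and $Te^{-q/9}=o(1)$.

Convert the first $T$ formulas of the generator to programs, which have length $\kappa^{O(1)}\le q$. Given $T$ challenge bits, generate the episodes, use the bits as labels, and run the test. This gives a circuit of size $\mathcal T^{C_0}$, for an absolute constant $C_0$, with advantage at least $1/2$. Therefore $\mathcal T^{C_0}\ge m^{\delta K/17}$.

(b) Choose $T=(\log m)^{O(1)}$ to be at least $30$ and at least twice the regret. Compose the generator with itself along a binary tree of depth $\lceil\log_2T\rceil$, as in [12]. This produces $T$ bits by formulas of depth $O((\log\log m)^2)$, whose programs have length at most $q$. As in (c), the learner distinguishes these bits from fair ones with advantage $1/2$. A hybrid argument over the at most $2T$ internal nodes gives advantage $1/(4T)\ge2^{-\delta\kappa}$ against the original generator, and the same time bound follows. ∎

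Parts (a) and (b) do not depend on a mismatch between the data and the model. Their proofs use $T=O(q^{1/4})$ episodes. By Lemma 5.1 the data are then within $o(1)$ in total variation of data emitted by $\theta_v$ itself, with inputs computed from its past outputs.

As an application we determine the trade-off between time and regret for input-output HMMs.

**Corollary 5.3** *Fix $S\ge2000$ and $0<\epsilon<1$, and let all $n$ outputs form one group. Under (B), the least total time that achieves regret $n^{1-\epsilon}$ is $n^{\Theta(1+\epsilon d)}$. Under (A), the least total time that achieves polylogarithmic regret is $n^{\Theta(d)}$. The constants in $\Theta$ do not depend on $S$, $\Sigma_{in}$ or $\epsilon$.*

*Proof.* For the lower bounds, apply Thm. 2(c) with $m=\lfloor n^\epsilon/3\rfloor$ and Thm. 2(b) with $m=\lfloor\sqrt n\rfloor$.

For the upper bounds, take the Bayes mixture of the at most $(R+1)^d$ transducers whose entries are multiples of $1/R$. Any row can be rounded to this grid so that each entry keeps at least a fraction $1-S/R$ of its value. The regret is therefore $O(n/R)+d\log(R+1)$. Take $R$ to be a large constant times $n^\epsilon$ in the first case, and $R=n$ in the second. ∎
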